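# Sublinear and Near-Optimal Machine Unlearning via Robust Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine unlearning is worthwhile only if it costs less than retraining. For losses satisfying the Polyak-Łojasiewicz inequality, Allouah et al. (2024) showed that robust training allows $f$ arbitrary samples out of $n$ to be removed with $\mathcal O(n\kappa\log\rho)$ gradient evaluations. Here $\kappa$ is the condition number, and $\rho$ is the ratio of the error left by training to the target error. We determine the optimal cost of this task up to logarithmic factors. Our randomized algorithm never exceeds their bound. When the retained losses are individually smooth, it needs only $\mathcal O(\kappa^2\rho)$ evaluations, which is $\mathcal O(\kappa^2 f)$ at statistical precision, whatever the size of the dataset. Our lower bound holds against every training procedure with a bounded number of queries, even one with unlimited memory. Under the original assumptions alone, the two bounds match up to constants.

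## 1. Introduction

A trained model may have to give up part of its data, because the owners withdraw it or because it turns out to be corrupt. Machine unlearning (Cao and Yang, 2015) aims to serve such requests without training again. Corrupt data is a demanding case, since one outlier can move the trained model arbitrarily far from the model we would like to recover.

Allouah et al. (2024) address this with TrimGrad, a gradient method that aggregates by a trimmed mean. Suppose the retain loss is $L$-smooth and satisfies the $\mu$-Polyak-Łojasiewicz (PL) inequality, and let $\zeta$ measure the heterogeneity of the retain gradients. TrimGrad reaches retain error $\mathcal O(f\zeta^2/(n\mu))$ before it sees the request. Their main theorem then reaches error $\varepsilon$ with $\mathcal O(\kappa\log\rho)$ passes over the retain set, where $\kappa=L/\mu$ and $\rho=f\zeta^2/(n\mu\varepsilon)$. The order of this initial error cannot be improved by any single trained model (Allouah et al., 2023b). A later version adds an indistinguishability certificate, still at a cost near-linear in $n$ (Allouah et al., 2025). Fine-tuning with a variance-reduced method such as PAGE (Li et al., 2021) helps, but its cost remains at least of order $n$ at the statistical precision $\varepsilon=\zeta^2/(n\mu)$.

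The work closest to our algorithm is that of Van Waerebeke et al. (2026), who use forget gradients as a control variate. They obtain a certificate and a cost quadratic in $f/n$, but need every loss, including the forgotten ones, to be strongly convex, smooth and Lipschitz. This excludes arbitrary outliers. On the negative side, Van Waerebeke et al. (2025) prove lower bounds for certified methods that start at the full minimizer and cannot read the forget set. Lower bounds for PL optimization are also known (Yue et al., 2023; Bai et al., 2024; Ou and Wang, 2026; Peng et al., 2026). They do not apply to unlearning, because the training phase could solve their hard instances in advance.

**Contributions.** We first give an algorithm that unlearns arbitrary data from a non-convex model without needing a full pass over the retain set. Its new ingredient is a small cache that yields unbiased estimates of the retain gradient, with a variance bound that does not depend on the forget data. We then show that its cost is near-optimal over all pairs of training and unlearning procedures. The proof plants many hard problems in one dataset and lets the request select one of them, while keeping the retain loss globally PL.

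## 2. Problem Statement

Consider samples $\mathbf z_1,\dots,\mathbf z_n$ with differentiable losses $\ell_i:=\ell(\cdot\,;\mathbf z_i)$ on $\mathbb R^d$. A request is a *forget set* $\mathcal S_f\subset[n]$ of size at most $f$, where $f\ge1$ is known. Its complement $\mathcal S_r$ is the *retain set*. We write $\mathbb E_i$ for the uniform average over $\mathcal S_r$, and set
$$\mathcal L:=\mathbb E_i\,\ell_i,\qquad \mathcal L_\star:=\inf\mathcal L .$$
Algorithms access the data through *queries*: the query $(i,\theta)$ returns $\ell_i(\theta)$ and $\nabla\ell_i(\theta)$. Training runs without knowing $\mathcal S_f$ and stores a state. Unlearning receives this state and $\mathcal S_f$, and may query any sample.

**Definition 1** ($(\varepsilon,Q)$-approximate retraining). *A training-unlearning pair achieves $(\varepsilon,Q)$-approximate retraining if unlearning makes at most $Q$ queries in expectation and returns $\theta$ with $\mathbb E\,\mathcal L(\theta)-\mathcal L_\star\le\varepsilon$.*

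This is the objective of Allouah et al. (2024), with randomization allowed and with the cost of an iteration made explicit. Their theorem gives $Q\lesssim n\kappa\log\rho$. Throughout, $\lesssim$ and $\asymp$ hide absolute constants, $a\wedge b:=\min\{a,b\}$, and $\log_+:=\max\{\log,0\}$.

**Outliers and variance.** A natural way to avoid reading the retain set is to store the full gradient and subtract a sampled estimate of the forget gradient. However, one forget sample can make the variance of this estimate arbitrarily large. The stored gradient must therefore be robust, just like the stored model.

## 3. Unlearning from a Robust Cache

We train with TrimGrad. It uses the trimmed mean $\mathrm{TM}_f$, which averages each coordinate after discarding its $f$ largest and $f$ smallest values. Let $\hat\theta$ be the trained model and $g_i:=\nabla\ell_i(\hat\theta)$. We store $\hat\theta$, the set $\mathcal T$ of the $f$ indices with largest $\|g_i\|$, and the sum $c:=\sum_{i\notin\mathcal T}g_i$. This takes $\mathcal O(d+f)$ words. Trimming by norm comes from robust aggregation (Gupta and Vaidya, 2020). We use it because its bias is cheap to remove once the request is known.

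Let $\mathcal D:=\mathcal T\triangle\mathcal S_f$, with signs $s_i=1$ on $\mathcal T\setminus\mathcal S_f$ and $s_i=-1$ on $\mathcal S_f\setminus\mathcal T$. Draw $i$ uniformly from $\mathcal D$ and set
$$Y:=\frac{c+|\mathcal D|\,s_i\,g_i}{|\mathcal S_r|},$$
with $Y:=c/|\mathcal S_r|$ if $\mathcal D$ is empty. A draw of $Y$ costs at most one query.

**Proposition 1.** *For arbitrary forget data, $\mathbb EY=\nabla\mathcal L(\hat\theta)$ and*
$$\mathbb E\|Y-\nabla\mathcal L(\hat\theta)\|^2\le\frac{4f}{|\mathcal S_r|}\,\mathbb E_i\|g_i\|^2 .$$

Given a parameter $\Lambda\le n/f$ and an independent uniform $i\in\mathcal S_r$, we estimate $\nabla\mathcal L(\theta)$ by
$$Z(\theta):=\begin{cases}Y+\nabla\ell_i(\theta)-\nabla\ell_i(\hat\theta)&\text{if }\Lambda<n/f,\\ \nabla\ell_i(\theta)&\text{if }\Lambda=n/f.\end{cases}$$
The first form follows SVRG (Johnson and Zhang, 2013) and Van Waerebeke et al. (2026), with $Y$ as the anchor. Algorithm 1 uses $Z$ inside PAGE with restarts (Li et al., 2021; Fatkhullin et al., 2022).

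**Algorithm 1** Unlearning from a robust cache

**Input:** initial model $\theta_0$, and parameters $f,L,\beta,\Lambda,T_0,K,J$.

*Training.* For $t=0,\dots,T_0-1$, set $r_t=\mathrm{TM}_f(\nabla\ell_1(\theta_t),\dots,\nabla\ell_n(\theta_t))$ and $\theta_{t+1}=\theta_t-r_t/L$. Let $\hat\theta$ be the iterate with smallest $\|r_t\|$. Store $(\hat\theta,\mathcal T,c)$.

*Unlearning.* Set $x_0=\hat\theta$. For each stage $j=0,\dots,J-1$:

1. Set $b_j=\lceil10^5\,2^j\Lambda\rceil$, $n_j=b_j\wedge n$ and $p_j=1\wedge\max\{1/K,\ \beta/(L\sqrt{n_j})\}$.
2. Starting from $\theta_0=x_j$, take $K$ steps $\theta_{t+1}=\theta_t-v_t/(2L)$, with $v_t$ chosen as follows.
   - *Refresh*, at $t=0$ and with probability $p_j$ afterwards. Let $v_t$ be the mean of $b_j$ independent copies of $Z(\theta_t)$, or the exact gradient $\nabla\mathcal L(\theta_t)$ if $b_j\ge n$.
   - *Correct*, otherwise. Add to $v_{t-1}$ the mean of $\nabla\ell_i(\theta_t)-\nabla\ell_i(\theta_{t-1})$ over $m_j=\lceil\beta^2/(p_jL^2)\rceil$ independent uniform $i\in\mathcal S_r$.
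3. Draw $x_{j+1}$ uniformly from $\theta_0,\dots,\theta_{K-1}$.

**Return** $x_J$.

## 4. Theoretical Analysis

**Standard assumptions.** All assumptions concern the retain set only. As in Allouah et al. (2024), the loss $\mathcal L$ is $L$-smooth and $\mu$-PL (Assumption 3, Appendix A.1), and heterogeneity is bounded as follows.

**Assumption 1.** *There are $\zeta>0$ and $P\ge1$ such that $\mathbb E_i\|\nabla\ell_i(\theta)\|^2\le\zeta^2+P\|\nabla\mathcal L(\theta)\|^2$ for all $\theta$.*

We also track the Hessian variance (Szlendak et al., 2022).

**Assumption 2.** *There is $\beta\in[\mu,\infty]$ such that, for all $\theta\ne\theta'$,*
$$\mathbb E_i\|\nabla(\ell_i-\mathcal L)(\theta)-\nabla(\ell_i-\mathcal L)(\theta')\|^2\le\beta^2\|\theta-\theta'\|^2 .$$

For $\beta=\infty$ this is no restriction, and we are in the original setting. If every retained loss is $L$-smooth, we can take $\beta=L$. Define
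$$\kappa:=\frac L\mu,\quad\lambda:=\frac\beta\mu,\quad\delta^2:=\frac fn\zeta^2,\quad\rho:=\frac{\delta^2}{\mu\varepsilon},\quad\Lambda:=\lambda^2\wedge\frac nf,\quad N:=\Lambda\rho,$$
and let $\Gamma(s):=s+(\kappa s\wedge\lambda\sqrt s)$. The quantity $N$ acts as an effective dataset size.

**Theorem 1.** *Let Assumptions 1–3 hold, with $\frac fn\le\frac13\wedge\frac1{72(P-1)}$ and $\rho\ge2$. Let $\mathcal L_0:=\mathcal L(\theta_0)-\mathcal L_\star$ be the error of the initial model. Choose $T_0\ge4\kappa\log_+(\mu\mathcal L_0/\delta^2)+\kappa+2$, $K=\lceil16\kappa\rceil$ and $J=\lceil\log_2(5000\rho)\rceil$. Then, for arbitrary forget data, Algorithm 1 achieves $(\varepsilon,Q)$-approximate retraining with*
$$Q\lesssim\kappa\log\rho+\Gamma(N\wedge n)\Big(1+\log_+\frac Nn\Big).\tag{1}$$

The condition on $f$ is an explicit form of the condition $f=\mathcal O(n/P)$ of Allouah et al. (2024), whose proof also takes $f\le n/3$. Unlearning makes $\mathcal O(\kappa\log\rho)$ steps of $\mathcal O(n)$ queries at most, so it never exceeds their cost by more than a constant factor. We next show that no other way of training does much better.

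**Theorem 2.** *There is an absolute constant $C$ for which the following holds. Let $M\ge2$, and set*
$$\rho_M:=\frac{\rho}{\log M},\qquad N_M:=\lambda^2\rho_M\wedge\frac{\zeta^2}{\mu\varepsilon}.$$
*Assume $\kappa\ge C$, $\rho_M\ge C$ and $C\log M\le f\le n/3$. Consider a randomized pair whose training makes at most $M$ queries. Suppose that it achieves $(\varepsilon,Q)$-approximate retraining, in every dimension, whenever Assumptions 1–3 hold with $P=1$ and $\mathcal L(0)-\mathcal L_\star\le\delta^2/\mu$. Then*
$$Q\gtrsim\kappa\log\rho_M+\Gamma(N_M\wedge n).\tag{2}$$
*Moreover:*

1. *If $\lambda^2\ge Cn$, the last term of (2) can be multiplied by $1+\log_+(N/n)$.*
2. *The bound $Q\gtrsim\kappa\log\rho_M$ holds even if all queries at the same point count as one.*
3. *If the pair is deterministic, then $Q\gtrsim n$.*

Memory and computation are unrestricted here. Some limit on $M$ is necessary, since training could otherwise tabulate the answer to every request. Algorithm 1 needs only $M=\mathcal O(n\kappa)$ on these instances.

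Since $N_M\ge N/\log M$, the bounds (1) and (2) agree up to logarithmic factors. By item 2, the number of iterations in Allouah et al. (2024) is essentially optimal, so the savings must come from cheaper iterations. By item 3, a sublinear cost requires randomization.

**Corollary 1.** *The following upper and lower bounds hold under the hypotheses of Theorems 1 and 2 respectively.*

*(a) If $\beta=\infty$, then $N=\zeta^2/(\mu\varepsilon)$, and both bounds are of order $\kappa(N\wedge n)(1+\log_+(N/n))$.*

*(b) If every retained loss is $L$-smooth, Algorithm 1 has*
$$Q\lesssim\kappa^2\rho=\kappa^2\,\frac fn\,\frac{\zeta^2}{\mu\varepsilon}.$$
*For $f\le n/\kappa^2$, every pair needs $Q\gtrsim(\kappa^2\rho/\log M)\wedge n$ on such losses.*

In case (a), Algorithm 1 is SGD with growing batches from the robust initialization, and the new statement is its optimality. Case (b) is where the cache matters. At $\varepsilon=\zeta^2/(n\mu)$ and $f\ge2$, the upper bounds compare as follows.

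| Unlearning after robust training | Queries |
|---|---|
| Gradient descent (Allouah et al., 2024) | $\mathcal O(n\kappa\log f)$ |
| PAGE (Li et al., 2021) | $\widetilde{\mathcal O}(n+\kappa\sqrt n)$ |
| Algorithm 1 | $\mathcal O\big(\kappa^2f\wedge(n+\kappa\sqrt n)\big)$ |

Finally, the results locate the point at which unlearning loses its advantage. For $P=1$ and $\beta=L$, PAGE retrains from scratch with $\widetilde{\mathcal O}\big(\Gamma(\frac{\zeta^2}{\mu\varepsilon}\wedge n)\big)$ queries. Once $f\ge(n/\kappa^2)\log M$, Theorem 2 allows only a logarithmic gain over this cost. For $f\le n/\kappa^2$ and $\varepsilon\ge\zeta^2/(n\mu)$, our bound is smaller by a factor of order $n/(\kappa^2f)$.

## 5. Conclusion

A robust cache lets us remove arbitrary samples from a PL model at a cost governed by the size of the request, and this cost is near-optimal over all training procedures in the range of Theorem 2. Several limitations remain. For finite $\beta$, our bounds can differ by factors $\log M$ and $1+\log_+(N/n)$. The hard instances are high-dimensional, and the constants are not optimized. Like the theorem they improve, our results concern the retain loss and give no privacy certificate.

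# A. Assumptions and Proofs

## A.1. Assumptions

**Assumption 3** (Smoothness and PL). *The gradient $\nabla\mathcal L$ is $L$-Lipschitz, and $2\mu(\mathcal L(\theta)-\mathcal L_\star)\le\|\nabla\mathcal L(\theta)\|^2$ for all $\theta$, where $0<\mu\le L$.*

Smoothness implies, for every direction $v$ and step size $\eta>0$,
$$\mathcal L(\theta-\eta v)\le\mathcal L(\theta)-\frac\eta2\|\nabla\mathcal L(\theta)\|^2-\frac\eta2(1-\eta L)\|v\|^2+\frac\eta2\|v-\nabla\mathcal L(\theta)\|^2.\tag{3}$$

## A.2. Proofs of the Upper Bound

*Proof of Proposition 1.* Unbiasedness follows from $\sum_{i\in\mathcal S_r}g_i=c+\sum_{i\in\mathcal D}s_ig_i$. We have $|\mathcal S_f\setminus\mathcal T|\le|\mathcal T\setminus\mathcal S_f|$, and every gradient indexed by the first set is no longer than every gradient indexed by the second. The second set lies in $\mathcal S_r$, so
$$\sum_{i\in\mathcal D}\|g_i\|^2\le2|\mathcal S_r|\,\mathbb E_i\|g_i\|^2 .$$
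The variance of $Y$ is at most $|\mathcal D|\sum_{i\in\mathcal D}\|g_i\|^2/|\mathcal S_r|^2$, and $|\mathcal D|\le2f$. ∎

The next lemma adapts the analysis of Allouah et al. (2024) to control the gradient at the trained model.

**Lemma 1.** *Under the hypotheses of Theorem 1, $\|\nabla\mathcal L(\hat\theta)\|\le G:=100\delta$.*

*Proof.* Proposition 2 of Allouah et al. (2023a) states the following. For $f<n/2$, any vectors $y_1,\dots,y_n$ and any set $I$ of $n-f$ indices with mean $\bar y_I$,
$$\|\mathrm{TM}_f(y_1,\dots,y_n)-\bar y_I\|^2\le\frac{6f}{n-2f}\Big(1+\frac f{n-2f}\Big)\frac1{|I|}\sum_{i\in I}\|y_i-\bar y_I\|^2 .$$
The coefficient is at most $36f/n$ when $f\le n/3$. The inequality extends to $I=\mathcal S_r$, by averaging over its subsets of size $n-f$ and using Jensen's inequality. By Assumption 1, the retain gradients have variance at most $\zeta^2+(P-1)\|\nabla\mathcal L\|^2$. Hence
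$$\|r_t-\nabla\mathcal L(\theta_t)\|^2\le36\delta^2+\tfrac12\|\nabla\mathcal L(\theta_t)\|^2.\tag{4}$$

If $\|\nabla\mathcal L(\theta_t)\|\ge12\delta$, then (3) and (4) show that step $t$ decreases $\mathcal L$ by at least
$$\frac{\|\nabla\mathcal L(\theta_t)\|^2}{8L}\ge\max\Big\{\frac{\mathcal L(\theta_t)-\mathcal L_\star}{4\kappa},\frac{18\delta^2}L\Big\}.$$
This cannot happen at all $T_0$ steps. Indeed, $\lceil4\kappa\log_+(\mu\mathcal L_0/\delta^2)\rceil$ such steps bring the error to at most $\delta^2/\mu$, and $\lceil\kappa\rceil$ more would make it negative.

Thus some iterate has gradient norm below $12\delta$, and (4) gives $\|r_t\|\le23\delta$ there. The choice of $\hat\theta$ and (4) then give $\|\nabla\mathcal L(\hat\theta)\|\le29\delta+\|\nabla\mathcal L(\hat\theta)\|/\sqrt2$, which implies the claim. ∎

*Proof of Theorem 1.* The estimator $Z$ is unbiased, and
$$\mathbb E\|Z(\theta)-\nabla\mathcal L(\theta)\|^2\le\Lambda\big(3G^2+\mu^2\|\theta-\hat\theta\|^2+\|\nabla\mathcal L(\theta)\|^2\big).\tag{5}$$
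For $\Lambda=n/f$, this follows from Assumption 1. Otherwise $\Lambda=\lambda^2\ge1$. By Proposition 1 and Lemma 1, $Y$ has variance at most $6\frac fn(\zeta^2+PG^2)\le3G^2$. The gradient difference adds at most $\beta^2\|\theta-\hat\theta\|^2$, which proves (5).

**Accuracy.** Let $G_j^2:=2^{-j}G^2$. We show by induction that
$$\mathbb E\|\nabla\mathcal L(x_j)\|^2\le G_j^2,\qquad\mu^2\,\mathbb E\|x_{l+1}-x_l\|^2\le(13G_l)^2\quad\text{for all }l<j.\tag{6}$$
Lemma 1 is the case $j=0$. Assume (6) at stage $j$. Summing the geometric series with Minkowski's inequality gives $\mu^2\mathbb E\|x_j-\hat\theta\|^2\le(45G)^2$.

Write $e_t:=\mathbb E\|v_t-\nabla\mathcal L(\theta_t)\|^2$. Let $A$, $B$ and $E$ be the averages over $0\le t<K$ of $\mathbb E\|\nabla\mathcal L(\theta_t)\|^2$, $\mathbb E\|v_t\|^2$ and $e_t$. They are finite because the algorithm has finitely many outcomes. Summing (3) with $\eta=1/(2L)$ and applying the PL inequality at $x_j$ yields
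$$A+\frac B2\le\frac{4L}K\cdot\frac{G_j^2}{2\mu}+E\le\frac{G_j^2}8+E.\tag{7}$$

By Cauchy-Schwarz, $\mu^2\mathbb E\|\theta_t-x_j\|^2\le K^2B/(4\kappa^2)\le73B$. By (5), a refresh at time $t$ therefore has mean squared error at most
$$V_t:=10^{-5}2^{-j}\big(4053G^2+146B+\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\big).$$
A correction adds conditionally centered noise, of variance at most $\beta^2\|v_{t-1}\|^2/(4L^2m_j)\le p_j\|v_{t-1}\|^2/4$. So $e_0\le V_0$, and for $t\ge1$,
$$e_t\le p_jV_t+(1-p_j)e_{t-1}+\frac{p_j}4\mathbb E\|v_{t-1}\|^2 .$$
Summing over $t$ and using $p_jK\ge1$, we get
$$E\le V_0+\frac1K\sum_{t<K}V_t+\frac B4\le10^{-5}2^{-j}(8107G^2+292B+A)+\frac B4\le\frac{G_j^2}8+\frac A2+\frac{3B}8 .$$

With (7), this gives $A/2+B/8\le G_j^2/4$. Thus $\mathbb E\|\nabla\mathcal L(x_{j+1})\|^2=A\le G_{j+1}^2$, and $\mu^2\mathbb E\|x_{j+1}-x_j\|^2\le73B\le(13G_j)^2$. This closes the induction. By the PL inequality, $\mathbb E\mathcal L(x_J)-\mathcal L_\star\le2^{-J}G^2/(2\mu)\le\varepsilon$.

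**Cost.** A refresh costs at most $3n_j$ queries. If $p_j=1$, then $\kappa n_j\le\lambda\sqrt{n_j}$, and the stage costs $\mathcal O(\kappa n_j)$. If $p_j<1$, then $\lambda\sqrt{n_j}<\kappa n_j$, and the expected cost is at most
$$3n_j(1+p_jK)+2Km_j\lesssim n_j+\lambda\sqrt{n_j}+\kappa .$$
In both cases the stage costs $\mathcal O(\kappa+\Gamma(n_j))$.

We have $b_j\lesssim N$ and $\sqrt2\,\Gamma(s)\le\Gamma(2s)\le2\Gamma(s)$. So the terms $\Gamma(n_j)$ with $b_j<n$ sum to $\mathcal O(\Gamma(N\wedge n))$. Stages with $b_j\ge n$ occur only if $N\gtrsim n$, and there are $\mathcal O(1+\log_+(N/n))$ of them. Since $J\lesssim\log\rho$, we obtain (1). ∎

## A.3. Proofs of the Lower Bound

We build instances that satisfy Assumptions 1–3 with $L,\mu,\zeta,\beta$ changed by absolute factors. This suffices. Running the construction with $(L/C',C'\mu,\zeta/C',\beta/C')$, for a large constant $C'$, restores the stated parameters and changes each claimed bound by a constant factor.

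We write $\chi$ for a smooth radial function on any Euclidean space, with values in $[0,1]$, equal to $1$ for $\|z\|\le1/2$ and positive exactly for $\|z\|<1$. Its gradient and Hessian are bounded by absolute constants.

**The requests.** Let $k:=\lceil8\log(10M)\rceil\le f$. By the Gilbert-Varshamov bound, there is a set $\Omega\subset\{\pm1\}^k$ with $|\Omega|\ge e^{k/8}\ge10M$ and pairwise Hamming distances at least $k/4$.

Inside $[2f]$, form $2k$ disjoint groups of size $\lfloor f/k\rfloor$, labeled $(l,\pm)$ for $l\in[k]$. Set $t_i:=\pm\zeta\sqrt{n/f}\,\mathbf e_l\in\mathbb R^k$ on group $(l,\pm)$, and $t_i:=0$ for all other samples. Request $\omega\in\Omega$ removes the groups $(l,-\omega_l)$, padded to size $f$ with ungrouped indices of $[2f]$. Its retain set satisfies
$$\mathbb E_i\|t_i\|^2\le\tfrac32\zeta^2,\qquad\mathbb E_it_i=\mu v_\omega,\qquad v_\omega:=\frac{\zeta\sqrt{n/f}\,\lfloor f/k\rfloor}{\mu(n-f)}\,\omega .$$
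Let $R:=\|v_\omega\|/5$, which does not depend on $\omega$. Distinct points $v_\omega$ are at distance at least $5R$, and
$$\mu R^2\asymp\frac{\delta^2}{\mu k}\asymp\varepsilon\rho_M.\tag{8}$$

**Inner problems.** An *inner problem* is a random family of smooth functions $h_1,\dots,h_n$ on $\mathbb R^D$ with $h_1=\dots=h_{2f}$. Averages over the retain set are then the same for all the requests above. With $H:=\mathbb E_ih_i$, we require three properties.

- **(I1)** $h_i(y)=\frac\nu2\|y\|^2+c_0+\Phi_i(y)$, where $\Phi_i$ vanishes for $\|y\|\ge R$. The numbers $\nu\in[\mu,L]$ and $0\le c_0\lesssim LR^2$ are not random.
- **(I2)** $\min H=0$, $\|\nabla^2H\|\lesssim L$, $\mu H\lesssim\|\nabla H\|^2$, and $|2H(y)-\langle\nabla H(y),y\rangle|\lesssim R\|\nabla H(y)\|$.
- **(I3)** $\mathbb E_i\|\nabla(h_i-H)\|^2\lesssim\zeta^2$, and $\mathbb E_i\|\nabla^2(h_i-H)v\|^2\lesssim\beta^2$ for every unit vector $v$.

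The next lemma removes the training phase from the problem.

**Lemma 2.** *Consider a pair as in Theorem 2 and any inner problem. There is an algorithm that makes at most $10Q$ queries to $(h_i)$ in total and, with probability at least $0.7$, returns $y$ with $H(y)\le10\varepsilon$.*

*Proof.* Take independent copies $(h_i^\omega)$ of the inner problem, for $\omega\in\Omega$. The functions $a_\omega(x):=\chi((x-v_\omega)/(2R))$ have disjoint supports. For $(x,y)\in\mathbb R^k\times\mathbb R^D$, define
$$\ell_i(x,y):=\frac\mu2\|x\|^2-\langle t_i,x\rangle+\frac\nu2\|y\|^2+\sum_{\omega:\,a_\omega(x)>0}a_\omega(x)^2\Big[c_0+\Phi_i^\omega\Big(\frac y{a_\omega(x)}\Big)\Big].$$
Up to an additive constant, the retain loss of request $\omega$ is
$$\mathcal L(x,y)=\frac\mu2\|x-v_\omega\|^2+W(x,y).$$
Here $W=a^2H^{\omega'}(y/a)$ if $a:=a_{\omega'}(x)>0$ for some $\omega'$, and $W=\frac\nu2\|y\|^2$ otherwise. Thus $W\ge0$, $\mathcal L_\star=0$, and $\mathcal L(0)=\frac\mu2\|v_\omega\|^2\le\delta^2/\mu$.

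*Smoothness and heterogeneity.* Let $\Phi$ be smooth and vanish outside the ball of radius $R$. Put $F(a,y):=a^2\Phi(z)$ with $z=y/a$. For $0<a\le1$,
$$\nabla_yF=a\nabla\Phi,\qquad\partial_aF=a(2\Phi-\langle\nabla\Phi,z\rangle),\qquad\nabla_y^2F=\nabla^2\Phi,$$
$$\partial_a\nabla_yF=\nabla\Phi-\nabla^2\Phi\,z,\qquad\partial_a^2F=2\Phi-2\langle\nabla\Phi,z\rangle+\langle z,\nabla^2\Phi\,z\rangle .$$

Suppose $\|\nabla^2\Phi\|\le B$. Integrating inward from the sphere gives $\|\nabla\Phi\|\le BR$ and $|\Phi|\le BR^2$. Also $\|\nabla a_\omega\|\lesssim1/R$ and $\|\nabla^2a_\omega\|\lesssim1/R^2$. By the chain rule, $F(a_\omega(x),y)$ has Hessian $\mathcal O(B)$ wherever $a_\omega>0$. Its value is $\mathcal O(a_\omega^2)$ and its gradient is $\mathcal O(a_\omega)$, uniformly in $y$, so its extension by zero is continuously differentiable. Integrating along segments shows that its gradient is $\mathcal O(B)$-Lipschitz.

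Apply this with $\Phi=\mathbb E_i\Phi_i^\omega$. Since $c_0a_\omega^2$ has Hessian $\mathcal O(L)$ and the supports are disjoint, $\mathcal L$ is $\mathcal O(L)$-smooth.

By Minkowski's inequality, the same estimates hold in root mean square over $i$ for $\Phi=h_i^\omega-H^\omega$, with $B\lesssim\beta$. This gives Assumption 2. For this $\Phi$, the gradient and the value are $\mathcal O(\zeta)$ and $\mathcal O(\zeta R)$ in root mean square. The first-order formulas and the bound on $t_i$ then give $\mathbb E_i\|\nabla\ell_i-\nabla\mathcal L\|^2\lesssim\zeta^2$. This is Assumption 1 with $P=1$.

*PL inequality.* Where $a=a_{\omega'}(x)>0$, write $H=H^{\omega'}$. Then $\nabla_y\mathcal L=a\nabla H(z)$, and (I2) gives
$$\mu W\lesssim\|\nabla_y\mathcal L\|^2,\qquad\|\nabla_xW\|=a\|\nabla a\|\,|2H-\langle\nabla H,z\rangle|\lesssim\|\nabla_y\mathcal L\| .$$
Both bounds also hold where all the $a_{\omega'}$ vanish, since there $\nabla_xW=0$ and $\nabla_y\mathcal L=\nu y$. It follows that $\mu\|x-v_\omega\|\le\|\nabla_x\mathcal L\|+\|\nabla_xW\|\lesssim\|\nabla\mathcal L\|$. Hence $\mu\mathcal L\lesssim\|\nabla\mathcal L\|^2$.

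*Simulation.* Draw $\omega$ uniformly, use the given inner problem as copy $\omega$, and sample the other copies. Run training, and abort if it attempts a query with $x$ in the support of $a_\omega$. The dataset is independent of $\omega$, and a complete training run meets at most $M$ supports. So we abort with probability at most $0.1$.

Next run unlearning on request $\omega$, and abort if it exceeds $10Q$ queries. Each of its queries needs at most one query to $(h_i)$. By Markov's inequality, applied to the cost and to the error, we obtain $(x,y)$ with $\mathcal L(x,y)\le10\varepsilon$ with probability at least $0.7$. By (8), $10\varepsilon\le\mu R^2/2$. Therefore $\|x-v_\omega\|\le R$ and $a_\omega(x)=1$, so $H(y)=W(x,y)\le10\varepsilon$. ∎

We apply Lemma 2 to two inner problems. The first is a classical test between two means.

**Lemma 3.** *We have $Q\gtrsim S:=N_M\wedge n$. For a deterministic pair, $Q\gtrsim n$.*

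*Proof.* Let $g:=10\sqrt{\mu\varepsilon}$, $n_0:=2\lfloor n/6\rfloor$ and $q:=\lceil n_0/(16\sqrt S)\rceil$. Then $q\le n_0/8$ and $q\asymp n/\sqrt S$. Draw a uniform sign $e$. On $n_0$ fixed indices outside $[2f]$, place the values $\xi_i=\pm g(n-f)/(2q)$ in uniformly random order, with exactly $n_0/2+eq$ of them positive. Set $\xi_i=0$ elsewhere. Then $\mathbb E_i\xi_i=eg$, and (8) gives $|\xi_i|\lesssim g\sqrt S\lesssim\zeta\wedge\beta R$.

For $y\in\mathbb R$, let $\psi(y):=y\chi(y/R)$ and
$$h_i(y):=\frac\mu2y^2+\frac{g^2}{2\mu}-\xi_i\psi(y).$$
Properties (I1) and (I3) hold, because $|\psi'|\lesssim1$ and $|\psi''|\lesssim1/R$. By (8), $g/(\mu R)$ is small when $C$ is large. So $\mu/2\le H''\le2\mu$, and $H$ attains its minimum $0$ at $y_\star=eg/\mu$. The function
$$2H-yH'=g^2/\mu-eg(2\psi-y\psi')$$
vanishes at $y_\star$ and is $\mathcal O(g)$-Lipschitz. Its absolute value is thus $\mathcal O(g|y-y_\star|)=\mathcal O(R|H'(y)|)$, which proves (I2).

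If $H(y)\le10\varepsilon<g^2/(4\mu)$, then $y$ has sign $e$. The algorithm of Lemma 2 therefore identifies $e$ with probability at least $0.7$. The nonzero values $\xi_i$ that it uncovers are draws without replacement. During the first $n_0/8$ draws, the conditional probability of a positive value lies in $[1/4,3/4]$, and differs by $\mathcal O(1/\sqrt S)$ between the two signs. Each draw thus adds $\mathcal O(1/S)$ to the Kullback-Leibler divergence between the two transcripts. Pinsker's inequality gives $Q\gtrsim S\wedge n_0\asymp S$.

For a deterministic pair, the simulation is correct whenever it does not abort. Any $n_0/4$ uncovered values are consistent with both signs, so $Q\gtrsim n$. ∎

The second inner problem is a chain in the sense of Carmon et al. (2020). Its geometric weights follow Yue et al. (2023), and its randomly revealed links follow Arjevani et al. (2023). Ou and Wang (2026) use both ideas for PL lower bounds. We give a direct construction because Lemma 2 needs (I1)–(I3).

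**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $T$ be an integer with $20\le T\le\kappa$, and let $800\mu\varepsilon\le g^2\le(\mu R/C_0)^2$ with $g>0$.*

*(a) We have $Q\gtrsim T\log(g^2/(\mu\varepsilon))$, even if queries at the same point count as one.*

*(b) If an integer $1\le s\le n/3$ satisfies $g\sqrt s\le\zeta$ and $T\sqrt s\le\lambda$, then $Q\gtrsim Ts\log(g^2/(\mu\varepsilon))$.*

*Proof.* Let $J:=\lfloor\log_4(g^2/(50\mu\varepsilon))\rfloor\ge2$, $m:=TJ$ and $w_j:=2^{-j/T}$. Then $\sum_{l>j}w_l^2\le Tw_j^2$. Draw distinct coordinates $\pi_1,\dots,\pi_m$ uniformly from $[D]$. For $z\in\mathbb R^D$, write $u_j:=z_{\pi_j}/w_j$ and $u_0:=1$.

Fix two smooth nondecreasing functions. The function $\sigma$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. The function $\varphi\ge0$ has $\varphi'\le1$ everywhere, $\varphi'=1$ on $[-1,1]$, and $\varphi'=0$ outside $[-2,2]$. With $r:=C_0\sqrt T$, define
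$$A_j:=w_j^2\sigma(u_{j-1})\varphi(u_j),\qquad F(z):=\frac12\|z\|^2+\sum_{j=1}^mw_j^2\Big(\varphi(1)-\frac12\Big)-\chi(z/r)\sum_{j=1}^mA_j .$$

*Geometry.* The sum $\sum_jA_j$ has value $\mathcal O(T)$, gradient $\mathcal O(\sqrt T)$, and a tridiagonal Hessian with bounded entries. Multiplication by $\chi(z/r)$ preserves the bounds on the value, the gradient and the Hessian norm, uniformly in $C_0\ge1$. So $\|\nabla^2F\|\lesssim1$, and we can fix $C_0\ge4$ such that $\|\nabla F(z)\|\ge\|z\|/2$ whenever $\|z\|\ge r/2$.

Let $U(u):=\frac12u^2-\varphi(u)+\varphi(1)-\frac12$. This function decreases up to $u=1$, increases afterwards, and equals $(u-1)^2/2$ on $[-1,1]$. Also $U(u)\lesssim(u-1)^2$. Since $\varphi\ge0$,
$$F(z)\ge\sum_jw_j^2U(u_j)\ge0.\tag{9}$$
The value $0$ is attained when every $u_j=1$ and the other coordinates vanish. We claim that
$$F\lesssim T\|\nabla F\|^2,\qquad|2F-\langle\nabla F,z\rangle|\lesssim T\|\nabla F\|.\tag{10}$$

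For $\|z\|\ge r/2$, both bounds follow from $\|\nabla F\|\ge\|z\|/2\ge1$. Indeed, there $F\lesssim\|z\|^2$, and $2F-\langle\nabla F,z\rangle=\mathcal O(T)$ because the quadratic term cancels.

For $\|z\|<r/2$, the cutoff equals $1$, and the partial derivative along $\pi_j$ is $w_jd_j$, where
$$d_j=u_j-\sigma(u_{j-1})\varphi'(u_j)-2^{-2/T}\sigma'(u_j)\varphi(u_{j+1}).$$
The last term is absent for $j=m$. Coordinates outside the chain contribute half their squared partial derivative to $F$. Index $l$ contributes $w_l^2(\frac12u_l^2+\varphi(1)-\frac12)-A_l$. Let $j$ be the first index with $u_j<3/4$, or $j=m+1$ if there is none.

- For $l<j$, we have $|d_l|=|u_l-\varphi'(u_l)|\ge|u_l-1|$. The contribution is $w_l^2U(u_l)\lesssim w_l^2d_l^2$.
- For $l\ge j$, we have $u_l=d_l+\mathcal O(1)$. The contribution is $\mathcal O(w_l^2(d_l^2+1))$.

If $j\le m$, then $d_j\le u_j-\varphi'(u_j)\le-1/4$, so $\sum_{l\ge j}w_l^2\lesssim Tw_j^2d_j^2$. Summing the contributions proves the first bound in (10). In this region we also have $F\lesssim T$. Taking the geometric mean gives $F\lesssim T\|\nabla F\|$, and the second bound follows.

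*The samples.* For (a), set $s:=1$ and $b_{ij}:=1$ for all $i,j$. For (b), form $s$ disjoint groups of size $q:=\lfloor(n-2f)/s\rfloor$ outside $[2f]$. Assign to each $j$ an independent uniform group. Set $b_{ij}:=(n-f)/q$ if $i$ is in that group, and $b_{ij}:=0$ otherwise. Then $\mathbb E_ib_{ij}=1$ and $\mathbb E_i(b_{ij}-1)^2\le6s$. Define
$$\Theta_j:=\chi\Big(\big(\sigma(2u_l)\big)_{j\le l\le(j+T-1)\wedge m}\Big),\qquad F_i:=F-\chi(z/r)\sum_j(b_{ij}-1)\Theta_jA_j .$$
We have $\mathbb E_iF_i=F$. The weights entering $\Theta_jA_j$ are within a factor $2$ of $w_j$. So its value, gradient and Hessian are $\mathcal O(w_j^2)$, $\mathcal O(w_j)$ and $\mathcal O(1)$.

Call $j$ *active* at $z$ if $u_{j-1}\ge1/2$ and $u_l\le3/8$ for every $l$ in the window of $\Theta_j$. If $j$ is not active, $\Theta_jA_j$ vanishes near $z$. Two active indices $j<j'$ satisfy $j'-1\ge j+T$. Active terms therefore involve disjoint coordinates, and their weights $w_j$ sum to at most $2$.

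It follows that $\sum_j(b_{ij}-1)\Theta_jA_j$ has value and gradient $\mathcal O(\sqrt s)$ in root mean square over $i$. Its Hessian is block diagonal, so its product with any unit vector obeys the same bound. The product rule carries these three bounds over to $F_i-F$. In case (a), $F_i-F=0$.

Now let $\nu:=\mu T$ and $h_i(y):=(g^2/\nu)F_i(\nu y/g)$. Property (I1) holds because $gr/\nu\le R$ and $c_0\lesssim g^2/\mu$. Property (I2) follows from (9), (10) and $g/\mu\le R$. Property (I3) is trivial in case (a). In case (b), it follows from $g\sqrt s\le\zeta$ and $\nu\sqrt s\le\beta$.

*Hardness.* Suppose that $u_l<1/4$ for all $l\ge j$. Near such a point, $\sigma(2u_l)=0$ for $l\ge j$, and $A_l=0$ for $l>j$. Also $\Theta_j=1$, so $A_j$ enters $F_i$ with coefficient $-\chi(z/r)b_{ij}$. The answer to a query $(i,z)$ is then given by a formula that involves only the first $j-1$ coordinates and groups, the number $b_{ij}$, and, if $b_{ij}\ne0$, the coordinate $\pi_j$.

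Consider an idealized oracle that keeps a level $j$, initially $1$, and always answers by this formula. When $b_{ij}\ne0$, it discloses $\pi_j$ and moves to level $j+1$. Run any algorithm against it for fewer than $(m-T)s/8$ queries.

Given the past, the undisclosed coordinates are uniform among the unused ones. A point with $\|z\|\le r$ has at most $16r^2/w_m^2$ coordinates of value at least $w_m/4$. Take $D$ large. By a union bound, with probability at least $0.9$, no query or output in this ball has $u_l\ge1/4$ at an undisclosed index $l$. Outside the ball, every $F_i$ is the same known quadratic. On this event, the real and idealized runs coincide.

The group of level $j$ is independent of everything seen before that level. Conditionally on the past, leaving a level therefore takes at least $s/2$ queries with probability at least $1/2$. In case (a) this holds trivially. By Hoeffding's inequality, the algorithm completes $m-T$ levels with probability at most $e^{-(m-T)/8}<0.1$.

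Thus, with probability at least $0.8$, the output either has $\|z\|>r$ or has $u_l<1/4$ for the last $T$ indices. In the first case $F\ge r^2/2$, and in the second (9) gives $F\ge Tw_m^2/4$. Either way,
$$H\ge4^{-J-1}g^2/\mu>10\varepsilon .$$
Lemma 2 now implies $10Q\ge(m-T)s/8\gtrsim Ts\log(g^2/(\mu\varepsilon))$. In case (a) all the $h_i$ coincide, so one inner query simulates all queries at a given point. ∎

*Proof of Theorem 2.* Apply Lemma 4(a) with $T=\lfloor\kappa\rfloor$ and $g=\mu R/C_0$. By (8), $Q\gtrsim\kappa\log\rho_M$, which also proves item 2. Lemma 3 gives $Q\gtrsim S=N_M\wedge n$ and item 3.

For (2), it remains to show $Q\gtrsim\kappa S\wedge\lambda\sqrt S$. This follows from the two previous bounds if $S\le800$ or $\lambda\le20\sqrt S$. Otherwise, Lemma 4(b) applies with
$$s=\lfloor S/800\rfloor,\qquad T=\Big\lfloor\kappa\wedge\frac\lambda{\sqrt s}\Big\rfloor,\qquad g=\frac{\mu R}{C_0}\wedge\frac\zeta{\sqrt s}.$$
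Here $g^2\ge800\mu\varepsilon$ follows from (8) and $S\le\zeta^2/(\mu\varepsilon)$. We obtain
$$Q\gtrsim(\kappa S\wedge\lambda\sqrt S)\log\frac{g^2}{\mu\varepsilon},\tag{11}$$
which proves (2).

For item 1, let $\lambda^2\ge Cn$. Since $f\ge\log M$, we have $N_M=N=\zeta^2/(\mu\varepsilon)$ and $\rho_M\ge N/n$. Only the case $N>n$ needs proof. Then $S=n$, inequality (11) applies, and $g^2/(\mu\varepsilon)$ is at least $800$ and at least a constant multiple of $N/n$. The claim follows because $\Gamma(n)\asymp\kappa n\wedge\lambda\sqrt n$. ∎

*Proof of Corollary 1.* For (a), we have $\Gamma(s)\asymp\kappa s$ and $\log\rho\le\log N\lesssim(N\wedge n)(1+\log_+(N/n))$. So (1) matches item 1 of Theorem 2.

For (b), take $\lambda=\kappa$. We have $\Gamma(N\wedge n)(1+\log_+(N/n))\lesssim\Gamma(N)$ and $N\le\kappa^2\rho$, so (1) is $\mathcal O(\kappa^2\rho)$. If $f\le n/\kappa^2$, then $N_M=\kappa^2\rho_M$, and Lemma 3 gives the lower bound. Its inner problem has $|h_i''|\lesssim L$ for every $i$. The smoothness estimate in Lemma 2 therefore applies to each $\ell_i$ separately, and all the losses are $L$-smooth after the rescaling of constants. ∎
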